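# Tractable Inference for Compositional Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional risk minimization (CRM) extrapolates from a few training groups to all $d^m$ combinations of $m$ attributes. Its predictor, however, is a softmax over all of those combinations, with a bias that does not split across attributes. We ask whether this predictor can be evaluated without enumerating them, and show that it can. If the energies of the $N$ training inputs vary by at most $L$ within each attribute, the Gibbs sampler mixes in $m^{O(1+(L+L^2)\log N)}$ steps, for every $d$ and every test input. For a linear head of norm scale $R$, it mixes in $m^{O(1+R^2)}$ steps, for every $N$ and every feature dimension. Under the gap exponential time hypothesis, exponential dependence on $L^2\log N$ and on $R^2$ is unavoidable. The proof uses a coupling whose error is a martingale controlled by a gain in entropy, and it applies to general convex potentials on product spaces.

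## 1 Introduction

The appeal of compositional models is that a short list of parts describes a very large number of situations. The same abundance makes recognition difficult: a model that can score every combination of parts must still find the combinations that explain a given input.

We study this difficulty for the method of Mahajan et al. (2025). CRM fits one energy per attribute, then computes an *extrapolated bias* for each group by averaging over the training inputs. Its authors prove that, in the population limit, $O(md+d\log d)$ random training groups yield the Bayes optimal classifier on all $d^m$ groups. Their implementation stores the bias in a table with one entry per group, and their largest experiment has 2,500 groups. When the guarantee is most striking, that table cannot be written down. *Can CRM's predictions still be computed?*

We make three contributions.

- *A structure theorem for the predictor:* Whatever the training data, the attributes predicted by CRM are weakly dependent, with a bound that involves neither $m$ nor $d$.
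- *An inference guarantee:* Gibbs sampling takes quasi-polynomial time for arbitrary bounded energies, and polynomial time for linear heads of bounded norm. It also gives every predicted probability to small relative error. For bounded energies, the earlier methods we know of cost $m^{O(N)}$ or $\exp(O(\sqrt{m\log N}))$. Our bound is $m^{O(\log N)}$.
- *A lower bound:* The exponents are optimal up to a factor of order $\log m$, under a standard complexity assumption.

## 2 Problem Setting

### 2.1 The CRM Predictor

A group is a vector $z\in[d]^m$, where $m\ge2$, and $\sigma(z)$ is the concatenation of its $m$ one-hot encodings. Training returns energies $\hat E_i(x,a)$ and a bias $\hat B$ on the training groups. Write
$$E(x,z)=\langle\sigma(z),\hat E(x)\rangle=\sum_i\hat E_i(x,z_i).$$
Given training inputs $x_1,\dots,x_N$ with $N\ge2$, and the training prior $\hat p$, the extrapolated bias is
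$$
B^\star(z)=\log\sum_{t=1}^N\mu_t\,e^{-E(x_t,z)},\qquad
\frac1{\mu_t}=N\sum_{\tilde z\in\mathcal Z^{\mathsf{train}}}\hat p(\tilde z)\,e^{-E(x_t,\tilde z)-\hat B(\tilde z)}. \tag{1}
$$
On a test input $x$, CRM predicts
$$
\hat q(z\mid x)\ \propto\ \hat q(z)\,e^{-E(x,z)-B^\star(z)}. \tag{2}
$$
We take the test prior $\hat q(z)$ to be a positive product distribution, which includes CRM's uniform default. Then (2) is a product distribution *divided by* a mixture of $N$ product distributions. Given the trained model, we want to sample from (2) and to evaluate its marginals.

We measure the model in two ways. Its *energy scale* is
$$L=\max_{t,i,a,b}\big|\hat E_i(x_t,a)-\hat E_i(x_t,b)\big|.$$
If it has a linear head, $\hat E_i(x,a)=\langle w_{ia},\phi(x)\rangle$, its *norm scale* is
$$R=\max_{i,a,b}\|w_{ia}-w_{ib}\|_2\cdot\max_t\|\phi(x_t)\|_2.$$
Neither quantity involves the test input.

### 2.2 Convex Tilts

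Our proofs use only two properties of (1). To state them, let attribute $i$ range over any finite set, and let $P$ be the convex hull of the vectors $\sigma(z)$.

**Definition 1.** A *convex tilt* is a distribution $\nu(z)\propto\pi(z)e^{-B(\sigma(z))}$, where $\pi$ is a positive product distribution and $B:P\to\mathbb R$ is convex. A set $\mathcal S$ of vectors is a *slope set* for it if
$$
B(u)-B(v)\le\sup_{\ell\in\mathcal S}\langle\ell,u-v\rangle\qquad\text{for all }u,v\in P. \tag{3}
$$
The tilt has *complexity at most $K$* if it has a slope set of one of two kinds.

- **(a)** $|\mathcal S|\le N$ and $|\ell_i(a)-\ell_i(b)|\le L$ for all $\ell,i,a,b$, where $N\ge2$ and $(L+L^2)\log N\le K$.
- **(b)** $\ell_i(a)=\langle w_{ia},\phi_\ell\rangle$ for Euclidean vectors with $\|w_{ia}-w_{ib}\|_2\le1$ and $\|\phi_\ell\|_2\le R$, where $R^2\le K$.

The function $B(u)=\log\sum_t\mu_te^{-\langle u,\hat E(x_t)\rangle}$ is convex and has the slope set $\{-\hat E(x_t)\}_t$. Hence (2) is a convex tilt of complexity at most $(L+L^2)\log N$. With a linear head, rescaling $w$ and $\phi$ shows that its complexity is also at most $R^2$.

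Conditioning on the values of some attributes restricts $B$ to a face of $P$, so it preserves the complexity bound.

Convexity alone says nothing here. The points $\sigma(z)$ are the vertices of $P$, so every function of $z$ has a convex extension. Our results come from combining convexity with a small slope set.

## 3 Provable Compositional Inference

We first introduce a coupling. We use it to bound the dependence among the predicted attributes, and then turn that bound into a running time. Below, $H$ is entropy and $I$ is mutual information, both in nats.

### 3.1 Decoupling from Side Information

Suppose a random group $Z$ is correlated with a variable $U$. We construct a group $Y$ that is independent of $U$ and is close to an average of the possible values of $Z$.

**Lemma 1.** *Let $U$ be a real random variable and $Z$ a random group, with any joint law. They can be coupled with a random group $Y$, independent of $U$, such that the quantities*
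$$
G=H(Y)-H(Z\mid U),\qquad \xi=\sigma(Y)-\mathbb E[\sigma(Z)\mid Y],\qquad \tau_i=\Pr(Z_i\ne Y_i\mid Y)
$$
*have the following properties.*

1. *The blocks $\xi_1,\dots,\xi_m$ of $\xi$ are martingale differences for the filtration generated by $Y_1,\dots,Y_m$. In particular, $Y_i$ and $Z_i$ have the same law.*
2. $\sum_i\mathbb E\,\tau_i^2\le2G$.
3. $\sum_iI(U;Z_i)\le G$.

The proof is in Appendix A.1. The block $\xi_i$ has size $\tau_i$, so the second property bounds the total variance of the error by the entropy gained, with no factor of $m$.

### 3.2 Weak Dependence of the Predicted Attributes

Independent attributes satisfy $\sum_iI(U;Z_i)\le I(U;Z)$, and their variances add. Convex tilts satisfy both statements approximately.

**Theorem 1.** *Let $Z$ follow a convex tilt of complexity at most $K$. For every real random variable $U$ defined jointly with $Z$,*
$$
\sum_iI(U;Z_i)\le2I(U;Z)+8K. \tag{4}
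$$
*For all real functions $f_1,\dots,f_m$,*
$$
\operatorname{Var}\Big(\sum_if_i(Z_i)\Big)\le(3+256K)\sum_i\operatorname{Var}f_i(Z_i). \tag{5}
$$

*Proof sketch:* Take $Y$ from Lemma 1. Its entropy exceeds that of $Z$ by $G-I(U;Z)$. The law of $Z$ minimizes free energy, so the expected bias must rise by at least this much. By Jensen's inequality and (3), it rises by at most $\mathbb E\sup_\ell\langle\ell,\xi\rangle$. A martingale estimate bounds this by $G/2+4K$, which gives (4). We obtain (5) by taking $U$ to be a noisy copy of the sum and comparing two independent samples. Appendix A.2 has the full argument.

Inequality (5) is *spectral independence* in the sense of Anari, Liu and Oveis Gharan (2020).

### 3.3 Sampling and Evaluating the Predictor

One step of the Gibbs sampler picks a uniformly random attribute and redraws it given the others.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\nu$ be a convex tilt on $m$ attributes with complexity at most $K$, let $0<\varepsilon<1$, and put*
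$$\kappa=1+K,\qquad M=(2+m/\kappa)^{C\kappa}.$$

1. *Started from $\pi$, the Gibbs sampler is within total variation distance $\varepsilon$ of $\nu$ after $M\log(2/\varepsilon)$ steps.*
2. *For any set $S$ of attributes and any values $z_S$, a total of $M\varepsilon^{-3}$ Gibbs steps on $\nu$ and its conditionals suffices to estimate $\nu(z_S)$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.*

The proof is in Appendix A.3. For CRM, a step costs $O(Nd)$ arithmetic operations (Section 4), so the theorem answers our question.

**Corollary 1.** *For every test input, one can sample from (2) with error $\varepsilon$, or estimate any of its joint or marginal probabilities with relative error $\varepsilon$, in*
$$
Nd\,\varepsilon^{-3}\,m^{O(1+(L+L^2)\log N)}
$$
*operations. With a linear head, $Nd\,\varepsilon^{-3}\,m^{O(1+R^2)}$ operations suffice.*

The corollary does not require the model to be well specified. The mixing bound for linear heads also holds when the sum in (1) is replaced by the population expectation, because kind (b) allows infinite slope sets. Under the hypotheses of Theorem 2 of Mahajan et al., it is then a mixing bound for the Bayes posterior itself.

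**Are the exponents necessary?** We use the randomized gap exponential time hypothesis, Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). After the degree reduction of Papadimitriou and Yannakakis (1991), it reads as follows. There are constants $c_0,\gamma>0$ and $\Delta\in\mathbb N$ such that, among 3-CNF formulas on $n$ variables with at most $\Delta$ occurrences of each, no randomized algorithm running in time $O(2^{c_0n})$ distinguishes satisfiable formulas from those where every assignment violates at least $\gamma n$ clauses.

**Theorem 3.** *Assume Gap-ETH. Consider sampling from (2) within total variation distance $1/10$, with binary attributes, a linear head and a uniform test prior.*

1. *There is $c>0$ such that, for every sufficiently large constant $L$, no randomized algorithm handles all models of energy scale at most $L$ in time $\mathrm{poly}(m)\,N^{cL^2}$.*
2. *No randomized algorithm handles all models in time $\mathrm{poly}(m,N)\,e^{o(R^2)}$.*

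The proof is in Appendix A.4. Its instances have $m=\Theta(L^2\log N)$. In that range Theorem 2 gives $M=N^{O(L^2)}$, so the two bounds agree up to the constant in the exponent.

### 3.4 Further Insights

**Is the predictor simply close to a product distribution?** No. Take $z\in\{\pm1\}^m$, two equally weighted training inputs with energies $\pm\sum_iz_i$, and a test input with zero energy. The predictor is proportional to $1/\cosh(\sum_iz_i)$. It keeps the sum of order one, whereas the product of its marginals spreads the sum over a range of order $\sqrt m$. The bias can suppress fluctuations drastically. Theorem 1 limits how much it can amplify them.

**What does this say outside CRM?** Take $N\ge2$ linear inequalities on $\{0,1\}^m$ with coefficients in $[-1,1]$. Let $V(z)\ge0$ be the largest amount by which $z$ violates one of them. Then $e^{-V}$ defines a convex tilt of complexity $O(\log N)$. Estimating the probability of a single point gives $\sum_ze^{-V(z)}$ to any fixed relative error in time $m^{O(\log N)}$, even when only an exponentially small fraction of the cube is nearly feasible.

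## 4 Algorithm for CRM Inference

**Algorithm 1: CRM prediction without a bias table**

**Input:** training energies $\hat E(x_t)$, weights $\mu_t$ from (1), test energies $\hat E(x)$.

**Initialization:**

- Set $\pi_i(a)\propto\hat q_i(a)e^{-\hat E_i(x,a)}$, and draw each $z_i$ independently from $\pi_i$.
- Store $\rho_t=\mu_te^{-E(x_t,z)}$ for $t=1,\dots,N$.

**Repeat** $\lceil M\log(2/\varepsilon)\rceil$ times:

- Pick $i$ uniformly, and compute $\rho_t(a)=\rho_t\,e^{\hat E_i(x_t,z_i)-\hat E_i(x_t,a)}$ for all $t$ and $a$.
- Draw $a$ with probability proportional to $\pi_i(a)/\sum_t\rho_t(a)$.
- Set $z_i\leftarrow a$ and $\rho_t\leftarrow\rho_t(a)$ for all $t$.

**Output:** $z$.

Training is unchanged. The algorithm stores the $Nmd$ training energies in place of $d^m$ biases. Each step takes $O(Nd)$ operations, counting exponentials at unit cost.

## 5 Related Works

**Intractable posteriors and mean-field methods.** The bias (1) estimates a log partition function, so (2) is a plug-in version of a doubly intractable posterior (Murray, Ghahramani and MacKay, 2006). Its gradients lie in the convex hull of $N$ vectors, which is a low-complexity condition in the sense of Eldan (2018). For binary attributes, mean-field bounds determine the log normalizer of (2) up to an additive error of order $L\sqrt{m\log N}$ (Augeri, 2021). Correcting such an error by rejection sampling costs its exponential.

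**Spectral conditions for mixing.** Eldan, Koehler and Zeitouni (2022) prove fast mixing for Ising models of small spectral width, and Anari, Jain, Koehler, Pham and Vuong (2024) treat general potentials with a small Hessian. Large convex terms have been studied mainly in the quadratic case. Koehler, Lee and Risteski (2022) pay exponentially in their trace. Anari, Koehler and Vuong (2024) and Mikulincer and Sohn (2025) allow one large direction. Guo, Spielman and Zhang (2026) give a one-sided spectral condition on the entrywise hyperbolic tangent of the interaction matrix. The bias (1) is not quadratic, and its Hessian can have many eigenvalues that grow with $m$.

**Integer points in polytopes.** Morris and Sinclair (2004) and Dyer (2003) handle a fixed number of hard knapsack constraints with arbitrary coefficients. Dynamic programming in Dyer's manner evaluates (2) in time $m^{O(N)}$ when $L$ and $d$ are fixed. Our constraints are soft and have bounded coefficients, and in return the exponent is logarithmic in their number.

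**Sources of the proof.** Part 2 of Lemma 1 rests on the weak transport inequality of Marton (1996). Entropy gains for midpoints on product spaces appear in Ollivier and Villani (2012) and Gozlan, Roberto, Samson and Tetali (2014). Lehec (2013) proves Gaussian functional inequalities through adapted couplings. To our knowledge, the martingale form in Lemma 1 and its use for mixing are new.

Duplicating variables is a classical device (Ginibre, 1970). The induction in Appendix A.3 is the standard local-to-global argument (Carlen, Carvalho and Loss, 2003; Alev and Lau, 2020), and its base case uses balanced paths in the spirit of Morris and Sinclair. The lower bound adapts the signed combinations of constraints used by Charikar, Newman and Nikolov (2011).

## 6 Conclusion

CRM's predictor can be sampled and evaluated without listing the groups to which it extrapolates. The reason is that the extrapolated bias is convex and has only one slope per training input. These two properties bound the dependence among the attributes, however many attributes there are.

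**Limitations.** For general bounded energies, our guarantee is quasi-polynomial. We do not know whether time $\mathrm{poly}(m,d,N)\,e^{O(K)}$ is possible, which would match Theorem 3 for all $m$. Our constants are large, and we report no experiments. Finally, the results concern computing the predictor that CRM defines. They do not say how many training inputs make that predictor accurate.

## References

- V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. STOC, 2020.
- N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. SODA, 2024.
- N. Anari, F. Koehler and T.-D. Vuong. Trickle-down in localization schemes and applications. STOC, 2024.
- N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS, 2020.
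- F. Augeri. A transportation approach to the mean-field approximation. *Probab. Theory Related Fields*, 2021.
- E. Carlen, M. Carvalho and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.*, 2003.
- M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. SODA, 2011.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
- M. Dyer. Approximate counting by dynamic programming. STOC, 2003.
- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.
- R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.
- J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.*, 1970.
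- N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Displacement convexity of entropy and related inequalities on graphs. *Probab. Theory Related Fields*, 2014.
- H. Guo, D. A. Spielman and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.
- F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. COLT, 2022.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- D. Mahajan, M. Pezeshki, C. Arnal, I. Mitliagkas, K. Ahuja and P. Vincent. Compositional risk minimization. ICML, 2025. arXiv:2410.06303.
- P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
- K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 1996.
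- D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803, 2025.
- B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 2004.
- I. Murray, Z. Ghahramani and D. MacKay. MCMC for doubly-intractable distributions. UAI, 2006.
- Y. Ollivier and C. Villani. A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM J. Discrete Math.*, 2012.
- C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 1991.

## Appendix A: Proofs

### A.1 Proof for Lemma 1: Decoupling

We draw $U$ first, then construct the pairs $(Y_i,Z_i)$ in order. Let $\mathcal F_i$ be generated by $Y_{\le i}$, and let $\mathcal G_i$ be generated by $(U,Y_{\le i},Z_{\le i})$. Once the first $i-1$ pairs have been constructed, define
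$$
p_i=\operatorname{Law}(Z_i\mid U,Z_{<i}),\qquad \bar p_i=\mathbb E[p_i\mid\mathcal F_{i-1}].
$$
The first is taken from the prescribed law of $(U,Z)$. The second is computed under the law constructed so far.

Given $\mathcal G_{i-1}$, draw $(Y_i,Z_i)$ from a maximal coupling of $\bar p_i$ and $p_i$. Thus $Y_i=Z_i=a$ with probability $\min\{\bar p_i(a),p_i(a)\}$. By construction, $(U,Z)$ has the prescribed law.

**Part 1.** For each $j$, the conditional law of $Y_j$ given $\mathcal G_{j-1}$ is $\bar p_j$, a function of $Y_{<j}$ alone. By the tower property, the conditional law of $Y_{>i}$ given $\mathcal G_i$ is a function of $Y_{\le i}$ alone. Hence $Y_{>i}$ is independent of $\mathcal G_i$ given $\mathcal F_i$.

For $i=0$, this says that $Y$ is independent of $U$. For $i\ge1$, it gives
$$\operatorname{Law}(Z_i\mid Y)=\operatorname{Law}(Z_i\mid\mathcal F_i).$$
So $\xi_i$ and $\tau_i$ are $\mathcal F_i$-measurable, and
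$$\mathbb E[\xi_i\mid\mathcal F_{i-1}]=\bar p_i-\mathbb E[p_i\mid\mathcal F_{i-1}]=0.$$

**Part 2.** Since $\bar p_i$ is a conditional mean of $p_i$, we have $p_i\ll\bar p_i$ almost surely, and $\mathbb E\,\mathrm{KL}(p_i\|\bar p_i)=\mathbb EH(\bar p_i)-\mathbb EH(p_i)$. The chain rule for entropy gives
$$
\sum_i\mathbb E\,\mathrm{KL}(p_i\|\bar p_i)=H(Y)-H(Z\mid U)=G. \tag{6}
$$
Under the maximal coupling,
$$\Pr(Z_i\ne Y_i\mid\mathcal G_{i-1},Y_i)=\Big(1-\frac{p_i(Y_i)}{\bar p_i(Y_i)}\Big)_+,$$
and $\tau_i$ is the conditional mean of this quantity given $\mathcal F_i$. Jensen's inequality and the bound $(1-r)_+^2\le2(r\log r-r+1)$ for $r\ge0$ yield
$$
\mathbb E\,\tau_i^2\le\mathbb E\sum_a\bar p_i(a)\Big(1-\frac{p_i(a)}{\bar p_i(a)}\Big)_+^2\le2\,\mathbb E\,\mathrm{KL}(p_i\|\bar p_i).
$$
Sum over $i$ and use (6).

**Part 3.** We have $\mathbb E[p_i\mid U]=\operatorname{Law}(Z_i\mid U)$. Since $Y$ is independent of $U$, we also have $\mathbb E[\bar p_i\mid U]=\operatorname{Law}(Z_i)$. Joint convexity of relative entropy gives $I(U;Z_i)\le\mathbb E\,\mathrm{KL}(p_i\|\bar p_i)$. Sum over $i$ and use (6) again. ∎

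### A.2 Proof for Theorem 1: Weak Dependence

**Step 1: comparing free energies.** Let $Z\sim\nu$, and take $Y$ from Lemma 1. Nonnegativity of relative entropy gives $H(Y)\le-\mathbb E\log\nu(Y)$, while $H(Z)=-\mathbb E\log\nu(Z)$. The function $\log\pi$ is additive and $Y_i$ has the law of $Z_i$, so $\mathbb E\log\pi(Y)=\mathbb E\log\pi(Z)$. Therefore
$$
G-I(U;Z)=H(Y)-H(Z)\le\mathbb EB(\sigma(Y))-\mathbb EB(\sigma(Z)).
$$
Jensen's inequality, applied conditionally on $Y$, gives $\mathbb EB(\sigma(Z))\ge\mathbb EB(\sigma(Y)-\xi)$. With (3), we obtain
$$
G\le I(U;Z)+\mathbb E\sup_{\ell\in\mathcal S}\langle\ell,\xi\rangle. \tag{7}
$$

**Step 2: bounding the error.** We claim that
$$
\mathbb E\sup_{\ell\in\mathcal S}\langle\ell,\xi\rangle\le4K+G/2. \tag{8}
$$

Suppose the slope set is of kind (a). The claim is trivial if $L=0$, so assume $L>0$. For fixed $\ell$, the martingale differences
$$D_i=\langle\ell_i,\xi_i\rangle=\mathbb E[\ell_i(Y_i)-\ell_i(Z_i)\mid Y]$$
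satisfy $|D_i|\le L\tau_i\le L$. Put $\lambda=1/(L+4L^2)$ and $Q=\sum_i\mathbb E[\tau_i^2\mid\mathcal F_{i-1}]$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{\lambda D_i}\mid\mathcal F_{i-1}]\le\exp\big(\lambda^2L^2\,\mathbb E[\tau_i^2\mid\mathcal F_{i-1}]\big).$$
Iterating gives $\mathbb E\exp(\lambda\langle\ell,\xi\rangle-\lambda^2L^2Q)\le1$. The variable $Q$ does not depend on $\ell$, and $\mathbb EQ\le2G$. Summing over $\mathcal S$ and applying Jensen's inequality,
$$
\mathbb E\max_\ell\langle\ell,\xi\rangle\le\frac{\log N}\lambda+2\lambda L^2G\le4K+G/2.
$$

Suppose instead that it is of kind (b). The vectors $\mathbb E[w_{iY_i}-w_{iZ_i}\mid Y]=\sum_a\xi_i(a)w_{ia}$ are martingale differences of norm at most $\tau_i$. Their sum therefore has expected squared norm at most $2G$. By Cauchy–Schwarz, the left side of (8) is at most $R\sqrt{2G}\le R^2+G/2$.

This proves (8). With (7) it gives $G\le2I(U;Z)+8K$, and (4) follows from part 3 of Lemma 1.

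**Step 3: variance in terms of oscillations.** Let $X=\sum_if_i(Z_i)$ and $o_i=\max f_i-\min f_i$. Suppose that $v=\operatorname{Var}X>0$. Let $U$ be $X$ plus independent Gaussian noise of variance $v$. The Gaussian channel bound gives $I(U;Z)\le\frac12\log2$. Also,
$$
\operatorname{Var}\mathbb E[X\mid U]\ge\frac{\operatorname{Cov}(X,U)^2}{\operatorname{Var}U}=\frac v2.
$$
Let $\delta_i(U)$ be the total variation distance between $\operatorname{Law}(Z_i\mid U)$ and $\operatorname{Law}(Z_i)$. Then $|\mathbb E[X\mid U]-\mathbb EX|\le\sum_io_i\delta_i(U)$. The Cauchy–Schwarz and Pinsker inequalities give
$$
\operatorname{Var}\mathbb E[X\mid U]\le\Big(\sum_io_i^2\Big)\cdot\frac12\sum_iI(U;Z_i).
$$
Combining these bounds with (4),
$$
\operatorname{Var}X\le(\log2+8K)\sum_io_i^2. \tag{9}
$$

**Step 4: replacing oscillations by variances.** Let $Z'$ be an independent copy of $Z$, and put $X'=\sum_if_i(Z_i')$. Condition on $c=\sigma(Z)+\sigma(Z')$, which records the unordered pairs $\{Z_i,Z_i'\}$.

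Given $c$, the group $Z$ ranges over the product of these pairs and determines $Z'$. The factor $\pi(Z)\pi(Z')$ is constant. So the conditional law of $Z$ is a convex tilt of the uniform distribution, with potential $B(u)+B(c-u)$ and slope set $\mathcal S-\mathcal S$. The parameters $(L,N,R)$ become $(2L,N^2,2R)$, so its complexity is at most $8K$.

Given $c$, the difference $X-X'$ has mean zero by symmetry. It is an additive function of $Z$ whose $i$th term has oscillation $2|f_i(Z_i)-f_i(Z_i')|$. Apply (9) conditionally and take expectations:
$$
2\operatorname{Var}X\le4(\log2+64K)\sum_i\mathbb E\big(f_i(Z_i)-f_i(Z_i')\big)^2=8(\log2+64K)\sum_i\operatorname{Var}f_i(Z_i).
$$
Since $4\log2<3$, this proves (5). ∎

### A.3 Proof for Theorem 2: Mixing and Evaluation

For both kinds of slope set, $|\ell_i(a)-\ell_i(b)|\le2\sqrt K$. By (3), changing one attribute changes $B$ by at most $2\sqrt K$. Hence
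$$
e^{-2\sqrt K}\pi_i(a)\le\nu(a\mid z_{-i})\le e^{2\sqrt K}\pi_i(a). \tag{10}
$$
Write $\mathcal E(f)=\sum_i\mathbb E\operatorname{Var}(f\mid Z_{-i})$. Let $C_n$ be the least constant such that $\operatorname{Var}f\le C_n\mathcal E(f)$ for every $f$ and every convex tilt on $n$ attributes of complexity at most $K$. We start with a bound that is useful for small $n$.

**Lemma 2.** $C_n\le n\,2^n\,e^{20\sqrt{nK}}$.

*Proof.* Define the seminorm $\|v\|_{\mathcal S}=\sup_{\ell\in\mathcal S}|\langle\ell,v\rangle|$. Fix groups $z,z'$, and let $v_i$ be the $i$th block of $\sigma(z')-\sigma(z)$, padded with zeros.

For independent uniform signs $\omega_i$, the expectation $\mathbb E\|\sum_i\omega_iv_i\|_{\mathcal S}$ is at most $L\sqrt{2n\log(2N)}$ for kind (a), and at most $R\sqrt n$ for kind (b). Both bounds are at most $2\sqrt{nK}$.

Let $T_1,\dots,T_n$ be independent and uniform on $(0,1)$, and put
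$$e(s)=\sum_i\big(\mathbf 1[T_i\le s]-s\big)v_i,\qquad 0\le s\le1.$$
Symmetrization, followed by Lévy's maximal inequality given the $T_i$, shows that
$$
\mathbb E\sup_s\|e(s)\|_{\mathcal S}\le2\,\mathbb E\sup_s\Big\|\sum_i\omega_i\mathbf 1[T_i\le s]v_i\Big\|_{\mathcal S}\le4\,\mathbb E\Big\|\sum_i\omega_iv_i\Big\|_{\mathcal S}\le8\sqrt{nK}.
$$
For each pair $(z,z')$, fix distinct times for which the supremum is at most $8\sqrt{nK}$.

Start from $(y,\bar y)=(z,z')$, and swap the $i$th coordinates of $y$ and $\bar y$ at time $T_i$. At time $s$,
$$
\sigma(y)=(1-s)\sigma(z)+s\sigma(z')+e(s),\qquad \sigma(\bar y)=s\sigma(z)+(1-s)\sigma(z')-e(s).
$$
The product $\pi(y)\pi(\bar y)$ never changes. Convexity and (3) therefore give, at all times,
$$\nu(z)\nu(z')\le e^{16\sqrt{nK}}\nu(y)\nu(\bar y).$$

The group $y$ moves from $z$ to $z'$ in $n$ steps, each replacing some $y_i$ by $\bar y_i$. A given triple $(i,y,\bar y)$ occurs for at most $2^n$ pairs $(z,z')$. Write $y^{i\to a}$ for $y$ with coordinate $i$ set to $a$. Cauchy–Schwarz along each path gives
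$$
2\operatorname{Var}f=\sum_{z,z'}\nu(z)\nu(z')\big(f(z)-f(z')\big)^2\le n2^ne^{16\sqrt{nK}}\sum_{i,y,a}\nu(y)\nu_i(a)\big(f(y)-f(y^{i\to a})\big)^2,
$$
where summing over $\bar y$ has produced the marginal $\nu_i$. By (10), $\nu_i(a)\le e^{4\sqrt K}\nu(a\mid y_{-i})$. So the last sum is at most $2e^{4\sqrt K}\mathcal E(f)$, and the lemma follows. ∎

**Induction on the number of attributes.** Put $k=\lceil3+256K\rceil$, so that $\kappa\le k\le256\kappa$. Consider a tilt on $n>k$ attributes. Given $f$, let $f_i=\mathbb E[f\mid Z_i]$. By (5),
$$
\sum_i\operatorname{Var}f_i=\operatorname{Cov}\Big(f,\sum_if_i\Big)\le\Big(k\operatorname{Var}f\sum_i\operatorname{Var}f_i\Big)^{1/2},
$$
so $\sum_i\operatorname{Var}f_i\le k\operatorname{Var}f$. Conditioning on $Z_i$ leaves a tilt on $n-1$ attributes of complexity at most $K$. The law of total variance now gives
$$
(n-k)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid Z_i)\le(n-1)\,C_{n-1}\,\mathcal E(f).
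$$
Hence $C_m\le\binom{m-1}{k-1}C_k$ for $m\ge k$. Lemma 2 gives $C_n\le e^{O(\kappa)}$ for all $n\le k$. Using $m\binom{m-1}{k-1}\le k(em/k)^k$, we conclude that for every $m$,
$$
mC_m\le(2+m/\kappa)^{O(\kappa)}. \tag{11}
$$

**Part 1.** The Gibbs kernel is an average of $m$ orthogonal projections. It is therefore positive semidefinite, and its spectral gap is at least $1/(mC_m)$. The potential varies by at most $2m\sqrt K$ over all groups, so $\pi/\nu\le e^{2m\sqrt K}$. After $T$ steps from $\pi$, the total variation distance is at most
$$\exp\big(m\sqrt K-T/(mC_m)\big).$$
Part 1 follows from (11), once the factor $1+m\sqrt K$ is absorbed into $M$.

**Part 2.** Write $\nu(z_S)$ as a product of at most $m$ conditional marginals. Each is the mean of $\nu(z_i\mid Z_{-i})$ under a conditional of $\nu$, which is again a tilt of complexity at most $K$. By (10), the largest and smallest values of this variable have ratio at most $e^{4\sqrt K}$.

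By Hoeffding's inequality, $O(e^{8\sqrt K}m^2\varepsilon^{-2}\log(2m))$ independent samples estimate each factor with relative error $\varepsilon/(2m)$ and failure probability at most $1/(8m)$. Draw the samples using part 1, with total variation errors that sum to at most $1/8$. With probability at least $3/4$, the product of the estimates is within a factor $1\pm\varepsilon$ of $\nu(z_S)$. The number of steps is at most $M\varepsilon^{-3}$ if $C$ is large enough. ∎

### A.4 Proof for Theorem 3: Hardness

Take a formula as in Gap-ETH. Asymptotics are as $n\to\infty$ with $L$ fixed.

**Attributes.** For each variable $v$, introduce binary attributes $z_v,z_{\bar v},g_v$. For each clause $j$, introduce $s_j,s_j',g_j$. Thus $3n\le m\le3(1+\Delta)n$. Define the linear forms
$$
r_v=z_v+z_{\bar v}-g_v,\qquad r_j=\sum_{\text{literals }l\in j}z_l-s_j-s_j'-g_j.
$$
They take integer values in $[-3,3]$, and each attribute occurs in them at most $\Delta+1$ times in total. A satisfying assignment extends to a group $z^\circ$ with $r(z^\circ)=0$ and every $g$-attribute equal to $1$.

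Call a group *bad* if the assignment $(z_v)_v$ violates at least $\gamma n$ clauses. Call a variable or clause *faulty* if its $g$-attribute is zero or its form is nonzero. A violated clause is faulty or contains a faulty variable, so a bad group has at least $\gamma n/\Delta$ faults. Put $h=\lceil\gamma n/(6\Delta)\rceil$. Every bad group then satisfies one of the following:

- at least $h$ of its $g$-attributes vanish;
- at least $h$ entries of $r(z)$ share the same nonzero absolute value.

**Random signs.** Choose an integer $b$, depending only on $\gamma$ and $\Delta$, with $bh\ge m+h$. For $L\ge2b(\Delta+1)$, which we may take to be an integer, put
$$\beta=\frac L{\Delta+1},\qquad \theta=\frac b\beta\le\frac12.$$
Draw $\lceil e^{2\theta^2h}\rceil$ independent uniform sign vectors indexed by the forms, and add their negatives. Call the resulting list $\omega^1,\dots,\omega^N$. Then $\max_t\langle\omega^t,r(z)\rangle\ge0$ for every $z$.

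Consider a group that satisfies the second alternative, and one random sign vector $\omega$. The $h$ chosen entries contribute at least $\theta h$ to $\langle\omega,r(z)\rangle$ with probability at least $e^{-\theta^2h-O(\log h)}$, by the usual lower bound on binomial tails. Independently, the other entries contribute a nonnegative amount with probability at least $1/2$. So, except with probability
$$2^m\exp\big(-e^{\theta^2h-O(\log h)}\big)=o(1),$$
every such group has $\max_t\langle\omega^t,r(z)\rangle\ge\theta h$. Assume that this holds.

**The model.** Give the training inputs and the test input the energies
$$
E(x_t,z)=-\beta\langle\omega^t,r(z)\rangle,\qquad E(x,z)=-b\Big(\sum_vg_v+\sum_jg_j\Big).
$$
These are linear in $z\in\{0,1\}^m$. They come from a linear head with $w_{i0}=0$ and $w_{i1}$ the $i$th unit vector. The energy scale is at most $L$, and $R\le L\sqrt m$.

Let the training groups be the zero vector and the $m$ unit vectors, whose discrete affine hull is the whole cube. Take $\hat p$ uniform and $\hat B=0$. Then (1) gives $e^{-L}\le N\mu_t\le e^L$, so
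$$
B^\star(z^\circ)\le L,\qquad B^\star(z)\ge\beta\max_t\langle\omega^t,r(z)\rangle-L-\log N.
$$

**Deciding the formula.** Suppose the formula is satisfiable. Since $\beta\theta=b$, either alternative gives, for every bad $z$,
$$\frac{\hat q(z\mid x)}{\hat q(z^\circ\mid x)}\le Ne^{2L-bh}.$$
As $\log N\le h/2+2$ and $bh\ge m+h$, the bad groups have total probability at most $2^mNe^{2L-bh}=o(1)$.

If instead every assignment violates at least $\gamma n$ clauses, then every group is bad. Drawing one approximate sample and checking whether it is bad therefore distinguishes the two cases with error at most $1/10+o(1)$.

**Running time.** We have
$$L^2\log N=2b^2(\Delta+1)^2h+O(L^2)\le C'n$$
for large $n$, where $C'$ depends only on $\gamma$ and $\Delta$. For large $L$, the instance can be built in time $\mathrm{poly}(m)\,N=O(2^{c_0n/2})$.

If $c$ is small enough, then $\mathrm{poly}(m)\,N^{cL^2}=O(2^{c_0n/2})$ as well, and a sampler with this running time contradicts Gap-ETH. This proves part 1.

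For part 2, choose the constant $L$ so large that the given polynomial in $m$ and $N$ is $O(2^{c_0n/2})$. Since $R^2\le L^2m=O(n)$, the factor $e^{o(R^2)}$ is $2^{o(n)}$, and Gap-ETH is again contradicted. ∎
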